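\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Limits of Point-wise Activations:\\ A Characterization of Nearly Equivariant Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacini, Dong, Lepri and Santin proved that a non-affine point-wise activation commutes with a compact group only on (signed) permutation representations, so that rotation-equivariant networks built from such activations are invariant.
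We determine what remains of this obstruction when the equivariance error only has to be arbitrarily small. The representation and its dimension are fixed, and only the normalized coordinates vary.
The answer depends on the smoothness of the activation.
For activations with a corner, such as ReLU, the obstruction persists in full. For continuously differentiable ones, a single invariant vector removes it.
We classify the resulting representations for all compact groups and all continuous activations. We also show that every limit of point-wise activations is a Taylor expansion in a commutative algebra. Gated and tensor product nonlinearities arise in this way, and twice continuously differentiable activations give universal equivariant networks in the limit.
The cost is ill-conditioning. For connected groups, coordinates with condition number $\kappa$ have error at least of order $\kappa^{-1}$, and at least of order $\kappa^{-1/s}$ if the limit has degree $s$ in the non-invariant features. These exponents are attained.
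\end{abstract}

\section{Introduction}\label{sec:intro}

Equivariant networks alternate equivariant affine maps with equivariant nonlinearities. The simplest nonlinearity applies a scalar function $f$ to each coordinate in some basis. Building on \cite{wood}, Pacini et al.\ \cite{pacini} classified the representations and bases in which such a map is exactly equivariant. For a connected compact group only trivial representations qualify. Rotation-equivariant architectures therefore use nonlinearities of another kind, such as gates \cite{weiler} and tensor products \cite{kondor}, or accept an equivariance error and reduce it by adding sample points \cite{dehaan,cobb}. The authors of \cite{pacini} list approximate equivariance as outside their scope, and they point to the lack of a framework for nonlinearities that are not point-wise.

We ask how far their characterization extends from zero error to arbitrarily small error. The set of bases is not compact, so the two questions may have different answers. For example, let $\SO(3)$ act on pairs $(a,v)\in\R\oplus\R^3$, and apply $f$ to the four coordinates $a,\ a+\eps v_1,\ a+\eps v_2,\ a+\eps v_3$. If $f\in C^1$, the resulting layer is
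\begin{equation}\label{eq:gate}
(a,v)\longmapsto\Big(f(a),\ \Big(\frac{f(a+\eps v_l)-f(a)}{\eps}\Big)_{l}\Big)\ \xrightarrow{\ \eps\to0\ }\ \big(f(a),\,f'(a)\,v\big).
\end{equation}
The limit is a gated nonlinearity, and it is exactly equivariant. We find all representations and activations for which the error can tend to zero, describe the limits, and determine how fast they can be approached.

Some restrictions should be kept in mind. The dimension is fixed, and our constants depend on it. The coordinates are normalized as in Definition~\ref{def:tame}, which prevents the layer from becoming affine or unbounded. As in \cite{pacini}, we consider the layer on the whole feature space, so our negative results do not concern networks whose data avoid the points where $f$ is not smooth. Finally, our list of limits is exact for $f\in C^{n-1}$, where $n$ is the dimension. For less regular $f$ we prove that every limit is on the list, but we realize only part of it. The classification of representations has no such gap.

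Our contributions are the following:
(i) we characterize the representations on which a given continuous activation can be made arbitrarily close to equivariant;
(ii) we identify the limits of point-wise activations and their symmetry groups, and deduce which corollaries of \cite{pacini} survive in the limit;
(iii) we prove matching lower and upper bounds on the error in terms of the condition number.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the definitions. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:impl} specializes them to common activations and disentangled representations, and Section~\ref{sec:use} to rotations and geometric graphs. Section~\ref{sec:concl} lists open questions. The proofs of the theorems are in the Appendix.

\section{Related Work}\label{sec:related}

The matrices commuting with a point-wise activation were studied for finite groups in \cite{wood} and for arbitrary groups in \cite{pacini}; see also \cite{godfrey,bokman}. Later work has strengthened the exact theory in two directions. Gibson et al.\ \cite{gibson} study all piecewise linear equivariant maps for finite groups, and Aiello \cite{aiello} shows that for connected compact groups such maps are linear in the non-invariant features. Shahverdi et al.\ \cite{shahverdi} show that identifiable equivariant networks are equivariant layer by layer. These results assume exact equivariance. Approximate equivariance has mostly been studied through oversampling \cite{dehaan,cobb,franzen}, where the number of neurons grows as the error decreases. Here it always equals the dimension of the representation.

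It is classical that colliding neurons produce derivatives of the activation. This is used to prove universality \cite{leshno}, to multiply numbers with a fixed number of neurons \cite{lin}, and to show that networks of fixed size do not form a closed set \cite{petersen}. On the algebraic side, limits of the coordinate-wise product are known as smoothable algebras \cite{cartwright}. Bl\"aser and Lysikov \cite{blaser} identify them, over algebraically closed fields, with the unital bilinear maps of minimal border rank. Their theorem is the closest precedent for our Theorem~\ref{th:limits}, and corresponds roughly to the activation $f(\xi)=\xi^2$. Evaluating smooth functions in nilpotent algebras goes back to Weil \cite{weil}, and our construction is a form of interpolation at coalescing points \cite{deboor}.

We borrow two further techniques. Mollifying and differentiating a function that operates on a space, in order to make the space an algebra, is an idea of de Leeuw and Katznelson \cite{deleeuw}. Isolating one ridge function by mixed differences is standard \cite{pinkus}. We are not aware of an earlier classification of nearly equivariant point-wise layers, or of lower bounds on their error in terms of conditioning.

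\section{Preliminaries}\label{sec:prelim}

\subsection{Representations and Point-wise Activations}

Throughout, $G$ is a compact group and $V\neq0$ is a continuous real representation of dimension $n$ with an invariant inner product. We write $V^G$ for the invariant vectors and $W$ for their orthogonal complement. The function $f:\R\to\R$ is always continuous and not affine.

Let $\cB=(b_1,\dots,b_n)$ be a basis of $V$ with coordinate functionals $\ell_1,\dots,\ell_n$. The \emph{point-wise activation} induced by $f$ is
\[
f_\cB(x)=\sum_{i} f(\ell_i(x))\,b_i .
\]
Let $T_f$ be the group of all $t\ne0$ with $f(t\xi)=tf(\xi)$ for every $\xi\in\R$. Rescaling a basis vector by an element of $T_f$ does not change $f_\cB$. We call $V$ \emph{admissible} if some $f_\cB$ is equivariant. By \cite[Theorems 1 and 2]{pacini}, this means that $V$ is isomorphic to a permutation representation or, when $f$ is odd, to a signed permutation representation.

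\subsection{Nearly Admissible Representations}

The \emph{equivariance error} on the ball of radius $R$ and the \emph{condition number} are
\[
\eta_R(\cB)=\sup_{g\in G,\ \|x\|\le R}\|f_\cB(gx)-gf_\cB(x)\|,\qquad
\kappa(\cB)=\max_i\|b_i\|\cdot\max_i\|\ell_i\| .
\]

\begin{definition}\label{def:tame}
A sequence of bases $\cB_k$, with functionals $\ell_i^k$, is \emph{tame} if
\begin{itemize}
\item[(T1)] there is $C$ such that $C^{-1}\le\|\ell_i^k\|\le C$ for all $i$ and $k$;
\item[(T2)] the maps $f_{\cB_k}$ are uniformly bounded on each ball.
\end{itemize}
The representation $V$ is \emph{nearly admissible} if some tame sequence has $\eta_R(\cB_k)\to0$ for every $R$. A \emph{limit activation} is a locally uniform limit of $f_{\cB_k}$ along a tame sequence.
\end{definition}

Condition (T1) excludes trivial solutions such as $\eps^{-1}\tanh(\eps\xi)\to\xi$. Since $\ell_i\circ f_\cB=f\circ\ell_i$, a tame sequence of layers stays away from the affine maps.

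Put $\Delta_\tau f(a)=f(a+\tau)-f(a)$ and $\omega_p(t,R)=\sup\{|\Delta^p_\tau f(a)|:\ |a|\le R,\ 0\le\tau\le t\}$.

\begin{definition}
The function $f$ is \emph{corner-free} if it is locally Lipschitz and $\liminf_{t\to0}\omega_2(t,R)/t=0$ for every $R$.
\end{definition}

This is a variant of Zygmund's smoothness condition \cite{zygmund}. Every $C^1$ function is corner-free. A function with two different one-sided derivatives at some point is not.

\subsection{Algebras and Their Activations}

By an \emph{algebra} $A$ on $V$ we mean a commutative associative product on $V$ with a decomposition into ideals $A_j=\R e_j\oplus N_j$, where $e_j\neq0$ is the unit of $A_j$ and $N_j$ is a nilpotent ideal. Thus $A$ is a product of Weil algebras, with unit $u=\sum e_j$. Put $N=\bigoplus N_j$. The \emph{order} of $A$ is the largest $s$ such that $v^s\ne0$ for some $v\in N$, and is $0$ if $N=0$.

Write $x=\sum_j(a_je_j+v_j)$ with $v_j\in N_j$, and call the numbers $a_j$ the \emph{spectrum} of $x$. For $h$ of class $C^s$ near the spectrum, define
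\begin{equation}\label{eq:calculus}
h_A(x)=\sum_j\Big(h(a_j)\,e_j+\sum_{p=1}^{s}\frac{h^{(p)}(a_j)}{p!}\,v_j^{\,p}\Big).
\end{equation}
Every basis gives an algebra of order $0$, with product and unit
\[
m_\cB(x,y)=\sum_i\ell_i(x)\ell_i(y)\,b_i,\qquad u_\cB=\sum_ib_i ,
\]
and for this algebra \eqref{eq:calculus} is the point-wise activation $h_\cB$. An algebra is \emph{smoothable} if its product and unit are the limit of a sequence $(m_{\cB_k},u_{\cB_k})$. Not all algebras are smoothable \cite{cartwright}.

\section{Main Results}\label{sec:main}

The starting point is that a bound on one activation, however irregular, controls the whole algebra structure. The proof is in Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
Let $(\cB_k)$ be tame. After passing to a subsequence, and rescaling the basis vectors by elements of $T_f$ that stay bounded away from $0$ and $\infty$, both $m_{\cB_k}$ and $u_{\cB_k}$ converge.
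\end{lemma}

The following representations take the place of permutation representations.

\begin{definition}
The representation $V$ is \emph{gated} if $V=\bigoplus_j(\R e_j\oplus N_j)$ for non-zero vectors $e_j$ and subspaces $N_j$ with the following property. For each $g\in G$ there is a permutation $\pi$ with $gN_j=N_{\pi(j)}$ and $ge_j=\pm e_{\pi(j)}$, where minus signs are allowed only if $f$ is odd.
\end{definition}

The admissible representations are those for which all $N_j$ can be taken to be zero. Our first theorem, proved in Appendix~\ref{app:main}, says exactly when the characterization of \cite{pacini} extends to arbitrarily small errors.

\begin{theorem}\label{th:main}
Let $G$ be compact, and let $f$ be continuous and not affine.
\begin{enumerate}
\item If $f$ is not corner-free, then $V$ is nearly admissible if and only if it is admissible.
\item If $f$ is corner-free, then $V$ is nearly admissible if and only if it is gated.
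\end{enumerate}
\end{theorem}

The second theorem describes the limit layers and their symmetries. See Appendix~\ref{app:limits} for its proof.

\begin{theorem}\label{th:limits}
Let $f$ be continuous and not affine.
\begin{enumerate}
\item Every limit activation equals $f_A$ for a smoothable algebra $A$ whose order $s$ satisfies $f\in C^s$.
\item Conversely, if $A$ is smoothable and $f\in C^{n-1}$, then $f_A$ is a limit activation.
\item Let $A$ have order $s$ and let $f\in C^s$. A map $g\in\GL(V)$ commutes with $f_A$ if and only if $g(x)=t\,\gamma(x)$, where $\gamma$ is an automorphism of $A$ and $t=\sum t_je_j$ with all $t_j\in T_f$.
\end{enumerate}
\end{theorem}

In order $0$ the automorphisms are the permutations, and part 3 gives the monomial matrices of \cite{pacini}. In positive order the automorphism group can contain any compact Lie group, as the following construction shows.

Let $X$ be a non-empty invariant subset of a representation of $G$. Let $F_j$ be the space of functions on $X$ given by polynomials of degree at most $j$. Fix $s\ge1$ and write
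\[
V=F_s=V_0\oplus\dots\oplus V_s,
\]
where $V_0$ consists of the constants and $V_j$ is an invariant complement of $F_{j-1}$ in $F_j$. Let $\pi_j$ be the projection onto $V_j$ and put $x_j=\pi_jx$. Define the product of $x\in V_i$ and $y\in V_j$ to be $\pi_{i+j}(xy)$ if $i+j\le s$, and $0$ otherwise. This is the truncated associated graded algebra $A$. It has order at most $s$, and $G$ acts on it by automorphisms. Choose any $p_1,\dots,p_n\in X$ whose evaluation functionals form a basis of $V^*$, and let $\cB_\eps$ be the basis with coordinates
\[
\ell_i^\eps(x)=\sum_{j=0}^s\eps^j x_j(p_i).
\]

\begin{proposition}\label{prop:constr}
We have $\kappa(\cB_\eps)=O(\eps^{-s})$ as $\eps\to0$. If $f\in C^s$, the bases $\cB_\eps$ are tame and $f_{\cB_\eps}$ converges locally uniformly to the equivariant map $f_A$. If $f\in C^{s+1}$, then $\eta_R(\cB_\eps)=O(\eps)$ for every $R$.
\end{proposition}

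The third theorem, proved in Appendix~\ref{app:rate}, shows that no other choice of coordinates gives a better trade-off. We say that a map $\Phi:V\to V$ has \emph{degree at least $s$ in $W$} if, for some $x$, the map $W\ni w\mapsto\Phi(x+w)$ is not a polynomial of degree less than $s$.

\begin{theorem}\label{th:rate}
Let $G$ be connected and act non-trivially on $V$, and let $(\cB_k)$ be tame.
\begin{enumerate}
\item There are $R,c>0$ such that $\eta_R(\cB_k)\ge c\,\kappa(\cB_k)^{-1}$ for all large $k$.
\item If $f_{\cB_k}$ converges locally uniformly to a map of degree at least $s\geq1$ in $W$, there are $R,c>0$ such that $\eta_R(\cB_k)\ge c\,\kappa(\cB_k)^{-1/s}$ for all large $k$.
\end{enumerate}
The first rate is attained, with $\kappa\to\infty$, whenever $V^G\ne0$ and $f'$ is locally Lipschitz. The second is attained on suitable representations by Proposition~\ref{prop:constr}, whenever $f\in C^{s+1}$ and $f^{(s)}\not\equiv0$.
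\end{theorem}

\section{Implications for Practical Scenarios}\label{sec:impl}

\subsection{Common Activations}

\begin{corollary}\label{cor:common}
Suppose that $G$ is connected or that $f$ is not odd. If $f\in C^1$, then $V$ is nearly admissible if and only if $V^G\neq0$.
\end{corollary}
\begin{proof}
Under either hypothesis no minus signs occur in a gated representation, so $\sum e_j$ is invariant. Conversely, an invariant vector $e\ne0$ gives the gated decomposition $V=\R e\oplus e^\perp$.
\end{proof}

Thus, for GELU, SiLU, softplus or ELU, any representation becomes nearly admissible after adding one invariant channel. This matters for finite groups as well. A permutation representation containing the planar rotations of prime order $p$ has dimension at least $p$, whereas three neurons suffice for an arbitrarily small error.

For ReLU nothing is gained, and the normalization can be dropped. Every basis can be rescaled to $\|\ell_i\|=1$ without changing the layer, and $\eta_R=R\,\eta_1$. Proposition~\ref{prop:gap} in the Appendix then gives $c(n)>0$ such that $\eta_1(\cB)\ge c(n)$ for \emph{every} basis of every non-trivial $n$-dimensional representation of a connected compact group.

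\subsection{Disentangled Representations}

Fix a decomposition of $V$ into irreducible summands. A basis is \emph{disentangled} if each of its vectors lies in one summand. Corollary 2 of \cite{pacini} survives in the limit, regardless of smoothness.

\begin{corollary}
If a tame sequence of disentangled bases has $\eta_R\to0$ for every $R$, then each summand is admissible. If $f$ is not odd, $G$ acts trivially on $V$.
\end{corollary}
\begin{proof}
The layer acts on the summands separately, so each is nearly admissible, hence gated by Theorem~\ref{th:main}. The vectors $e_j$ span a non-zero subrepresentation, so all $N_j$ vanish by irreducibility. If $f$ is not odd, the invariant vector $\sum e_j$ spans the summand.
\end{proof}

\section{Practical Use Cases}\label{sec:use}

\subsection{Rotation-Equivariant Layers}

Take $G=\SO(3)$ and $X=S^2$ in Proposition~\ref{prop:constr}. Then $V$ is the space of spherical signals of degree at most $s$, and $n=(s+1)^2$. The layer multiplies the harmonics of degree $j$ by $\eps^j$, applies $f$ at $n$ points, interpolates, and undoes the scaling. For $f\in C^{s+1}$ its error is $O(\eps)$, with no oversampling.

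A smaller layer computes squared norms. Let $p_1,\dots,p_4\in S^2$ be the vertices of a regular tetrahedron, so that $\sum p_i=0$ and $\sum\langle p_i,v\rangle p_i=\frac43v$. On triples $(a,v,c)\in\R\oplus\R^3\oplus\R$ use the five coordinates
\[
y_0=a,\qquad y_i=a+\eps\langle p_i,v\rangle+\eps^2c\quad(1\le i\le4).
\]
Then $v=\frac{3}{4\eps}\sum_{i\geq1} y_ip_i$ and $c=\eps^{-2}(\frac14\sum_{i\ge1}y_i-y_0)$. For $f\in C^2$, Taylor's formula gives the limit activation
\[
(a,v,c)\longmapsto\Big(f(a),\ f'(a)\,v,\ f'(a)\,c+\tfrac16f''(a)\,\|v\|^2\Big).
\]
Its algebra is the one underlying the Coppersmith--Winograd tensor \cite[Example 3.7]{blaser}.

\subsection{Networks for Compact Groups}

A \emph{limit network} is a composition $\phi_L\circ\Phi_L\circ\dots\circ\phi_1\circ\Phi_1\circ\phi_0$ with $L\ge1$, where the $\phi_i$ are equivariant affine maps and the $\Phi_i$ are equivariant limit activations. It is a locally uniform limit of networks with the same feature spaces, the same affine maps, and point-wise activations. The next result shows that Corollary 3 of \cite{pacini} extends to limit networks exactly when $f\notin C^1$.

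\begin{corollary}\label{cor:tri}
Write the input as $z+w$ with $z\in V^G$ and $w\in W$.
\begin{enumerate}
\item If $G$ is connected and $f\notin C^1$, every limit network is independent of $w$, hence invariant.
\item If $G$ is connected and $f\in C^1\setminus C^2$, every limit network is affine in $w$ for fixed $z$. It need not be invariant.
\item If $G$ is any compact group and $f\in C^2$, every equivariant polynomial map is a limit network. Hence limit networks are dense in the continuous equivariant maps for locally uniform convergence.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $G$ be connected and let $f_A$ be an equivariant limit activation. By Theorem~\ref{th:limits}, $G$ permutes the finitely many vectors $\pm e_j/\|e_j\|$. It therefore fixes every $e_j$ and preserves every $N_j$.

In case 1 the order is $0$, so the first hidden representation is trivial and $\phi_0$ does not depend on $w$.

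In case 2 the order is at most $1$. The functionals $a_j$ are invariant, so they vanish on the non-invariant part of the hidden space. Hence $f_A(z+w)=f_A(z)+\sum_jf'(a_j(z))\,e_jw$. This has the form $\alpha(z)+\Gamma(z)w$, with $\alpha(z)$ an invariant vector and $\Gamma(z)$ an equivariant linear map. Equivariant affine maps have the same form, and composition preserves it. The gate \eqref{eq:gate}, with any non-trivial representation in place of $\R^3$, is not invariant.

In case 3 choose $a$ with $f''(a)\neq0$. For any representation $U$, Proposition~\ref{prop:constr} with $X=U^*$ and $s=2$ gives an equivariant limit activation on $\R\oplus U\oplus S^2U$. It sends $(a,y,0)$ to $(f(a),f'(a)y,\frac12f''(a)y^2)$. So $y\mapsto y^2\in S^2U$ is a limit network. Start from $y_0=(1,x)$ and put $y_{i+1}=y_i^2$. Every polynomial map of degree at most $2^L$ equals $\Theta(y_L)$ for a linear map $\Theta$. If the polynomial is equivariant, we may replace $\Theta$ by its Haar average, which is equivariant. Density follows from the Weierstrass theorem and Haar averaging.
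\end{proof}

The last argument is the usual proof of universality by tensor products, as in \cite{dym}. Here the tensor products are supplied by point-wise activations. Moreover, $\cB_\eps$ differs from $\cB_1$ by an equivariant rescaling, which can be absorbed into the adjacent affine maps. So one fixed architecture, with fixed point-wise activations, approximates a given equivariant polynomial to any accuracy through the choice of its equivariant weights.

\subsection{Geometric Graphs}

Let $G=\SO(3)\times S_d$ act on $V=\R^3\otimes(\R^d)^{\otimes k}$. By \cite[Corollary 4]{pacini}, the first linear layer of an exactly equivariant network with point-wise activations vanishes. The space $V$ has no non-zero $\SO(3)$-invariant vector. Corollary~\ref{cor:tri} therefore shows that limit networks on $V$ are constant for ReLU, affine for ELU, and universal for $\tanh$, GELU, SiLU and softplus.

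\section{Conclusions and Future Directions}\label{sec:concl}

The characterization of \cite{pacini} extends to arbitrarily small errors precisely for activations that are not corner-free. For smooth activations it is replaced by a condition on algebra automorphisms, and the obstruction to rotation equivariance becomes a lower bound on conditioning.

We do not know whether every smoothable algebra of order $s$ yields a limit activation for every $f\in C^s$. The complex case is also open, and its rates are different. Let $U(1)$ act on the second entry of $(a,v)\in\mathbb C^2$, and square the coordinates $a\pm\eps v$. The layer is $(a^2+\eps^2v^2,\,2av)$, whose error has order $\kappa^{-2}$. So Theorem~\ref{th:rate} depends on the coordinates being real.

\appendix
\section{Appendix}

We abbreviate $m_k=m_{\cB_k}$ and $u_k=u_{\cB_k}$. For a bilinear map $m$, we write $m_x$ for the operator $m(x,\cdot)$.

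\subsection{Mollification and Interpolation}

We use two mollifications of $f$, each with a smooth compactly supported probability density $\varphi$. The \emph{additive mollification} is smooth and satisfies
\begin{equation}\label{eq:add}
h(\xi)=\int\varphi(\tau)f(\xi-\tau)\,d\tau,\qquad h_\cB(x)=\int\varphi(\tau)f_\cB(x-\tau u_\cB)\,d\tau .
\end{equation}
The \emph{multiplicative mollification}, with $\varphi$ supported in $(0,\infty)$, is smooth on $\R\setminus\{0\}$ and satisfies
\begin{equation}\label{eq:mult}
h(\xi)=\int\varphi(\tau)f(\tau\xi)\,d\tau,\qquad h_\cB(x)=\int\varphi(\tau)f_\cB(\tau x)\,d\tau .
\end{equation}
Both kinds approximate $f$ locally uniformly. Hence some additive mollification has $h''(\alpha)\ne0$ at some $\alpha\ne0$. The same holds for multiplicative mollifications unless $f$ is a \emph{broken line}, that is, affine on each of $(-\infty,0]$ and $[0,\infty)$. A non-affine broken line is not corner-free.

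Let $y^k\to y$ in $\R^p$, and let $H$ be of class $C^{p-1}$ near $y_1,\dots,y_p$. Let $P_kH$ and $PH$ be the Hermite interpolants of degree less than $p$ at the nodes $y^k$ and $y$, counted with multiplicity. Divided differences are continuous in the nodes, so $P_kH\to PH$. We also regard $P$ as an algebra homomorphism into $J=\R[\xi]/(\prod_i(\xi-y_i))$.

The first lemma is the functional equation behind \cite{wood,pacini}.

\begin{lemma}\label{lem:cauchy}
Suppose that $f(\sum c_i\xi_i)=\sum c_if(\xi_i)$ for all $\xi\in\R^r$, with $c\ne0$. Then exactly one $c_i$ is non-zero, and it lies in $T_f$.
\end{lemma}
\begin{proof}
If two coefficients are non-zero, take a difference in each of the two variables. This gives $\Delta_\tau\Delta_{\tau'}f=0$ for all $\tau,\tau'$, so $f$ is affine, a contradiction. With one non-zero coefficient, the equation says that it lies in $T_f$.
\end{proof}

\begin{lemma}\label{lem:conv}
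Suppose that $m_k\to m$ and $u_k\to u$. Then (T1) holds and $(m,u)$ defines an algebra $A$. If $x_k\to x$ and $h$ is $C^{n-1}$ near the spectrum of $x$, then $h_{\cB_k}(x_k)\to h_A(x)$. If $N=0$, a subsequence of $\cB_k$ converges to a basis.
\end{lemma}
\begin{proof}
The numbers $\ell_i^k(x)$ are the eigenvalues of $m_k(x,\cdot)$, and $\ell_i^k(u_k)=1$. This gives (T1). It suffices to prove the rest along any subsequence on which $\ell_i^k\to\lambda_i$ for all $i$.

The product $m$ is commutative and associative with unit $u$, so it defines a product of local algebras with residue fields $\R$ or $\mathbb C$. The characteristic polynomial of $m_x$ is $\prod_i(\xi-\lambda_i(x))$. Its roots are real, which excludes $\mathbb C$. So $A$ is an algebra in our sense, and the same polynomial equals $\prod_j(\xi-a_j)^{\dim A_j}$.

Interpolate at the nodes $\ell_i^k(x_k)$. Then $h_{\cB_k}(x_k)$ is the polynomial $P_kh$ evaluated at $x_k$ using $m_k$ and $u_k$. It converges to $(Ph)(x)$, computed in $A$. The function $h-Ph$ vanishes at $a_j$ with multiplicity at least $\dim A_j$, and $v_j^{\dim A_j}=0$. Hence $(Ph)(x)=h_A(x)$.

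Finally, every element of $\bigcap\ker\lambda_i$ is nilpotent. If $N=0$, the $\lambda_i$ are therefore a basis of $V^*$.
\end{proof}

The next lemma transfers an estimate from one function to all smooth functions. In it, a sequence of vectors is called \emph{controlled} in one of two fixed senses: either it is $O(1)$, or it is $o(\sigma_k)$ for a given positive sequence $\sigma_k$.

\begin{lemma}\label{lem:boot}
Let $y^k\to y$ in $\R^p$, and let $\Lambda_kH=\sum_iH(y_i^k)\,w_i^k$ for arbitrary vectors $w_i^k\in V$. Let $\cS$ be the space of germs of smooth functions $H$ at $\{y_1,\dots,y_p\}$ for which $\Lambda_kH$ is controlled. Let $h$ be smooth near $\alpha\ne0$, with $h''(\alpha)\neq0$. Assume that
\begin{enumerate}
\item $\id\in\cS$;
\item $h\circ H\in\cS$ whenever $H\in\cS$ and all $H(y_i)$ are close enough to $\alpha$;
\item either all $y_i$ equal $1$, or the constant function $1$ lies in $\cS$.
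\end{enumerate}
Then $\cS$ contains every smooth germ.
\end{lemma}
\begin{proof}
We first show that the subspace $S=P(\cS)$ is all of $J$. Since $S$ is finite-dimensional, it contains the derivatives of smooth curves in $S$. Let $K\in\cS$.

Suppose all $y_i=1$, so that $J=\R[\xi]/((\xi-1)^p)$. For small $\beta$ we have $P(h(\alpha\xi+\beta K))\in S$. Differentiating at $\beta=0$ gives $\zeta\cdot PK\in S$, where
\[
\zeta=P(h'(\alpha\xi))=h'(\alpha)+\alpha h''(\alpha)(\xi-1)+\cdots .
\]
The element $\zeta$ generates $J$ as a unital algebra, so $S$ is an ideal. It contains the invertible element $\xi$, so $S=J$.

Suppose instead that $1\in\cS$. Differentiating $P(h(\alpha+\beta K))$ twice at $\beta=0$ gives $(PK)^2\in S$. So $S$ is a subalgebra containing $1$ and $\xi$, and again $S=J$.

Now choose $H_1,\dots,H_p\in\cS$ such that the $PH_j$ form a basis of the polynomials of degree less than $p$. For any smooth germ $H$ and large $k$ we have $P_kH=\sum_jc_{kj}P_kH_j$, with convergent coefficients $c_{kj}$. Since $\Lambda_k$ depends only on the values at the nodes $y_i^k$, the sequence $\Lambda_kH=\sum_jc_{kj}\Lambda_kH_j$ is controlled.
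\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

\begin{proof}
\emph{Step 1: the limit functionals.} By (T1) we may assume $\ell_i^k\to\lambda_i\ne0$. Renumber so that $\lambda_1,\dots,\lambda_r$ is a basis of their span. Suppose $\lambda_j=\sum_{i\le r}c_i\lambda_i$. The functional $\ell_j^k-\sum c_i\ell_i^k$ tends to $0$, and $f_{\cB_k}(x)$ is bounded. Applying the former to the latter gives $f(\lambda_j(x))=\sum c_if(\lambda_i(x))$ for all $x$. By Lemma~\ref{lem:cauchy}, $\lambda_j\in T_f\lambda_i$ for some $i\le r$. After a rescaling independent of $k$, every $\lambda_j$ is one of $\lambda_1,\dots,\lambda_r$. Hence there is $e\in V$ with $\lambda_j(e)=1$ for all $j$.

\emph{Step 2: the units are bounded.} If $f(0)\ne0$, then $u_k=f_{\cB_k}(0)/f(0)$ is bounded. If $f$ is a broken line with $f(0)=0$, then $T_f$ contains all positive numbers. We rescale by factors tending to $1$ so that $\ell_i^k(e)=1$, and then $u_k=e$.

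Otherwise take a multiplicative mollification $h$ with $h''(\alpha)\ne0$. By \eqref{eq:mult} and (T2), the maps $h_{\cB_k}$ are uniformly bounded on balls. Apply Lemma~\ref{lem:boot} to $\Lambda_kH=H_{\cB_k}(e)$, where controlled means bounded. All nodes tend to $1$, and $\Lambda_k\id=e$. Hypothesis 2 holds because $\Lambda_k(h\circ H)=h_{\cB_k}(\Lambda_kH)$. Hence $u_k=\Lambda_k1$ is bounded.

\emph{Step 3: the products are bounded.} Take an additive mollification $h$ with $h''(\alpha)\ne0$. By \eqref{eq:add} and Step 2, the maps $h_{\cB_k}$ are uniformly bounded on balls. Fix $x$ and apply Lemma~\ref{lem:boot} to $\Lambda_kH=H_{\cB_k}(x)$. This time $1\in\cS$. Taking $H(\xi)=\xi^2$ shows that $m_k(x,x)$ is bounded. By polarization $m_k$ is bounded, and we pass to a convergent subsequence.
\end{proof}

We call a sequence as in the conclusion of Lemma~\ref{lem:norm} \emph{normalized}, and we call the algebra given by Lemma~\ref{lem:conv} its \emph{limit algebra}.

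\subsection{Proofs of Theorem~\ref{th:limits} and Proposition~\ref{prop:constr}}\label{app:limits}

An element of $A$ is invertible exactly when its spectrum avoids $0$. For a multiplicative mollification $h$, the map $h_A$ is thus defined and smooth on the open dense set of invertible elements. By \eqref{eq:calculus}, its derivative at $x$ is multiplication by $h'_A(x)$, which denotes $(h')_A(x)$.

\begin{lemma}\label{lem:sym}
Suppose that $f$ is not a broken line, and let $g\in\GL(V)$. Assume that $h_A(gx)=gh_A(x)$ for every multiplicative mollification $h$, whenever $x$ and $gx$ are invertible. Then $g$ has the form stated in Theorem~\ref{th:limits}(3).
\end{lemma}
\begin{proof}
Choose $h$ and $\alpha\neq0$ with $h''(\alpha)\ne0$. Differentiating the hypothesis gives
\[
g\,m_{h'_A(x)}\,g^{-1}=m_{h'_A(gx)} .
\]
Choose $x$ near $\alpha u$ such that $x$, $gx$ and $h''_A(x)$ are invertible. By the inverse function theorem, the values of $h'_A$ near $x$ fill an open set, so they span $V$. Hence for every $y\in V$ we have $gm_yg^{-1}=m_{\gamma(y)}$ for a unique $\gamma(y)$, and $\gamma$ is an automorphism of $A$. Evaluating at $t=gu$ gives $gy=t\,\gamma(y)$. In particular $t$ is invertible.

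Automorphisms permute the $e_j$ and the $N_j$, so they commute with \eqref{eq:calculus}. It follows that $h_A(tx)=t\,h_A(x)$ for all invertible $x$ and all multiplicative mollifications. Write $t=\sum t_j(e_j+\nu_j)$ with $\nu_j\in N_j$. Reducing modulo $N$ gives $h(t_j\xi)=t_jh(\xi)$ for $\xi\neq0$, and letting $h\to f$ gives $t_j\in T_f$.

Return to the chosen $h$, and work in $A_j$. The scalar $t_j$ commutes with $h_{A_j}$, so multiplication by $e_j+\nu_j$ does too. Differentiating gives $h'_{A_j}((e_j+\nu_j)x)=h'_{A_j}(x)$. At $x=\alpha e_j$ this reads $\nu_j\,(\alpha h''(\alpha)e_j+\nu')=0$ for some $\nu'\in N_j$. The second factor is invertible, so $\nu_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
(1) Let $f_{\cB_k}\to\Phi$. Normalize the sequence, and let its limit algebra $A$ have order $s$. For an additive mollification $h$, Lemma~\ref{lem:conv} and \eqref{eq:add} give
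\begin{equation}\label{eq:weak}
h_A(x)=\int\varphi(\tau)\,\Phi(x-\tau u)\,d\tau .
\end{equation}
If $s\ge1$, take $v\in N$ with $v^s\ne0$. The vectors $u,v,\dots,v^s$ are linearly independent, and
\begin{equation}\label{eq:jet}
h_A(au+v)=h(a)\,u+h'(a)\,v+\dots+h^{(s)}(a)\,v^s/s!\,.
\end{equation}
As $\varphi$ concentrates at $0$, the right side of \eqref{eq:weak} converges locally uniformly to $\Phi$. By \eqref{eq:jet}, the functions $h,h',\dots,h^{(s)}$ converge locally uniformly. Hence $f\in C^s$ and $\Phi=f_A$. For $s=0$ this conclusion is immediate from \eqref{eq:weak}.

(2) This follows from Lemma~\ref{lem:conv}, since convergence along all sequences $x_k\to x$ implies locally uniform convergence.

(3) If $t_j\in T_f$, then $t_j^pf^{(p)}(t_ja)=t_jf^{(p)}(a)$ for $p\le s$. So the stated maps commute with $f_A$. Conversely, let $g$ commute with $f_A$. If $s=0$, apply Lemma~\ref{lem:cauchy} to each row of $g$ in the basis $(e_j)$. If $s\ge1$, then $f\in C^1$ is not a broken line. Multiplicative mollifications satisfy $h_A(x)=\int\varphi(\tau)f_A(\tau x)\,d\tau$, so Lemma~\ref{lem:sym} applies.
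\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constr}]
Let $I:\R^n\to F_s$ be interpolation at $p_1,\dots,p_n$. The vector with $\cB_\eps$-coordinates $y$ is $\sum_j\eps^{-j}\pi_jIy$. Each $\ell_i^\eps$ tends to the non-zero functional $x\mapsto x_0$. This gives (T1) and $\kappa=O(\eps^{-s})$.

Expand $f$ to order $s$ around the constant $x_0$ and collect powers of $\eps$:
\[
f(\ell_i^\eps(x))=\sum_{q=0}^s\eps^qQ_q(p_i)+o(\eps^s),
\]
uniformly for bounded $x$. Here $Q_q$ is a combination of products $x_{j_1}\cdots x_{j_p}$ with $j_1+\dots+j_p=q$. Thus $Q_q\in F_q$, and $f_A(x)=\sum_j\pi_jQ_j$ by the definition of $A$. Interpolation reproduces each $Q_q$, and $\pi_jQ_q=0$ for $q<j$. Hence
\[
\pi_jf_{\cB_\eps}(x)=\pi_jQ_j+O(\eps)+o(\eps^{s-j}).
\]
This proves the convergence and (T2). If $f\in C^{s+1}$, the Taylor remainder is $O(\eps^{s+1})$, so $f_{\cB_\eps}-f_A=O(\eps)$ on balls. The map $f_A$ is equivariant because $G$ acts by automorphisms.
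\end{proof}

\subsection{Activations with Corners}

\begin{lemma}\label{lem:diff}
Let $f$ be locally Lipschitz and not corner-free, and let $p\ge1$. There are $R_0,c_0,t_0>0$ such that $\omega_p(t,R_0)\ge c_0t$ for $0\le t\le t_0$.
\end{lemma}
\begin{proof}
There are $R,c>0$ with $\omega_2(t,R)\ge ct$ for all small $t$. Suppose that $\omega_p(t_k,R+1)/t_k\to0$ for some $t_k\to0$. Choose $|a_k|\le R$ and $\tau_k\in[0,1]$ with $|\Delta^2_{\tau_kt_k}f(a_k)|\ge ct_k$, and put
\[
F_k(\xi)=\big(f(a_k+t_k\xi)-f(a_k)\big)/t_k .
\]
These functions have a common Lipschitz constant on $|\xi|\le1/t_k$. Along a subsequence, $\tau_k\to\tau$ and $F_k$ converges locally uniformly to a Lipschitz function $F$ on $\R$, with $|\Delta^2_\tau F(0)|\ge c$. All $p$-th differences of $F$ with step at most $1$ vanish, so $F$ is a polynomial. A globally Lipschitz polynomial is affine, a contradiction. Hence $R_0=R+1$ works.
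\end{proof}

The following proposition does not use (T2).

\begin{proposition}\label{prop:gap}
Let $f$ be locally Lipschitz and not corner-free, and let $C\ge1$. There are $R,c>0$, depending only on $f$, $n$ and $C$, with the following property. If a basis satisfies $C^{-1}\le\|\ell_i\|\le C$ for all $i$ and $\eta_R(\cB)<c$, then $V$ is isomorphic to a signed permutation representation.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:diff} with $p=2n-1$. Put $R=CR_0+p$ and $\eta=\eta_R(\cB)$. Fix $g$ and $i$. The map
\[
E(x)=\sum_jf(\ell_j(x))\,b_j-\sum_jf(\ell_j(gx))\,g^{-1}b_j
\]
has norm at most $\eta$ on the ball of radius $R$. Let
\[
d=\min_j\dist\big(\ell_i,\ \R\,(\ell_j\circ g)\big),\qquad t=\min(d,\ \|b_i\|^{-1},\ t_0).
\]
For $j\neq i$, evaluation at $b_i$ shows that $\dist(\ell_i,\R\ell_j)\ge\|b_i\|^{-1}$. So each of the other $p$ functionals $\mu$ occurring in $E$ satisfies $\|\ell_i|_{\ker\mu}\|=\dist(\ell_i,\R\mu)\ge t$.

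For $0\le\tau\le t$, choose $w_\mu\in\ker\mu$ with $\|w_\mu\|\le1$ and $\ell_i(w_\mu)=\tau$. The mixed difference of $E$ along these $p$ vectors equals $\Delta_\tau^pf(\ell_i(x))\,b_i$. Every value $|\ell_i(x)|\le R_0$ is reached with $\|x\|\le CR_0$. Therefore $c_0t\,\|b_i\|\le2^p\eta$. Since $\|b_i\|\ge C^{-1}$, for small $\eta$ this forces $t=d$, so that $d\,\|b_i\|\le2^p\eta/c_0$.

Identify $V^*$ with $V$. Let $\hat\ell_i=\ell_i/\|\ell_i\|$, with dual basis $\hat b_i=\|\ell_i\|\,b_i$, and let $\theta=2^{p+1}\eta/c_0$. By the last inequality, for each $g$ and $i$ there are an index $j$ and a sign with
\[
\|g\hat\ell_i\mp\hat\ell_j\|\le\theta/\|\hat b_i\| .
\]
Define a linear map by $S_g\hat\ell_i=\pm\hat\ell_j$. The expansion $y=\sum_i\langle y,\hat b_i\rangle\hat\ell_i$ gives
\begin{equation}\label{eq:close}
\|S_g-g\|\le n\theta .
\end{equation}
Take $\theta$ small in terms of $n$. Then $S_g$ is invertible, so it is a signed permutation of the basis $(\hat\ell_i)$. A signed permutation other than the identity has trace at most $n-2$, so its distance from the identity is at least $2/n$ in operator norm. By \eqref{eq:close}, $S_{gg'}^{-1}S_gS_{g'}$ is therefore the identity, and so is $S_g$ for $g$ near the identity of $G$. Thus $S$ is a continuous representation. Its character differs from that of $V$ by at most $n^2\theta<1$. The squared $L^2$ distance between two characters is an integer, so the characters agree and $V\cong S$.
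\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

The necessity part is contained in the following lemma.

\begin{lemma}\label{lem:nec}
Suppose that $V$ is not admissible. Let $(\cB_k)$ be a normalized tame sequence with limit algebra $A$ and with $\eta_R(\cB_k)\to0$ for all $R$. Then $f$ is corner-free, and every $g\in G$ has the form stated in Theorem~\ref{th:limits}(3).
\end{lemma}
\begin{proof}
If $N=0$, a subsequence of $\cB_k$ converges to a basis $\cB$ by Lemma~\ref{lem:conv}. Then $f_\cB$ is equivariant, which is excluded. So $A$ has order at least $1$. Consider the additive mollifications $h$ with $\varphi$ supported in $[-1,1]$. By \eqref{eq:add}, (T2) and Lemma~\ref{lem:conv}, the maps $h_A$ are bounded on balls, uniformly in $\varphi$. By \eqref{eq:jet}, the derivatives $h'$ are locally bounded, uniformly in $\varphi$. Hence $f$ is locally Lipschitz.

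Suppose that $f$ is not corner-free. For large $k$, the proof of Proposition~\ref{prop:gap} gives a signed permutation representation $S^k\cong V$. If $f$ is odd, then $V$ is admissible, a contradiction. So let $f$ not be odd. If no orbit of $S^k$ on the vectors $\pm\hat\ell^k_i$ contains two opposite vectors, we select one orbit from each pair of opposite orbits. This gives a basis that $S^k$ permutes, and $V$ is again admissible. Therefore, along a subsequence, there are an index $i$ and elements $g_k$ with $S^k_{g_k}\hat\ell_i^k=-\hat\ell_i^k$. By \eqref{eq:close}, $\ell_i^k\circ g_k+\ell_i^k\to0$. We may assume $\ell_i^k\to\lambda_i\ne0$. Apply $\ell_i^k$ to $f_{\cB_k}(g_kx)-g_kf_{\cB_k}(x)\to0$ and use (T2). The result is $f(-\lambda_i(x))+f(\lambda_i(x))=0$ for all $x$. So $f$ is odd, a contradiction.

Thus $f$ is corner-free, and in particular not a broken line. By \eqref{eq:mult}, every multiplicative mollification satisfies $h_{\cB_k}(gx)-gh_{\cB_k}(x)\to0$. Lemma~\ref{lem:conv} turns this into the hypothesis of Lemma~\ref{lem:sym}, which completes the proof.
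\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
An admissible representation is gated, and a constant sequence shows that it is nearly admissible. Suppose that $V$ is nearly admissible but not admissible. By Lemmas~\ref{lem:norm} and~\ref{lem:nec}, $f$ is corner-free and $G$ permutes the pairs $(\R e_j,N_j)$ with multipliers in $T_f$. An element that preserves the line $\R e_j$ is an isometry, so it acts on that line by $\pm1$. Also $-1\in T_f$ only if $f$ is odd. In each orbit of lines we replace the $e_j$ by images under $G$ of one of them. This exhibits $V$ as gated.

It remains to treat a gated $V$ and a corner-free $f$. Write $x=\sum_j(a_je_j+v_j)$, and choose linear coordinates $v_{jl}$ on each $N_j$. For $0<\eps\le1$, let $\cB_\eps$ have the coordinates $a_j$ and $a_j+\eps v_{jl}$. On each block the layer is the map in \eqref{eq:gate} before the limit. These bases are tame because $f$ is locally Lipschitz.

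Fix $R$, let $t=R\eps\le1$, and put $D(a)=(f(a+t)-f(a-t))/(2t)$. The map
\[
\Psi(x)=\sum_j\big(f(a_j)\,e_j+D(a_j)\,v_j\big)
\]
is equivariant, because $D$ is even when $f$ is odd. Let $|a|\le R$, and let $M$ be the largest deviation of $f$ from its chord on $[a-t,a+t]$. Take the second difference centered at a point where $M$ is attained, with step equal to the distance to the nearer endpoint. Its absolute value is at least $2M-M$, so $M\le\omega_2(t,R+1)$. Hence, for real $|v|\le R$,
\begin{equation}\label{eq:chord}
\Big|\frac{f(a+\eps v)-f(a)}{\eps}-D(a)\,v\Big|\le\frac{2M}{\eps}\le2R\,\frac{\omega_2(t,R+1)}{t}.
\end{equation}
For $R=k$, choose $\eps_k\le1/k$ so that the right side is at most $1/k$. On every ball, the distance from $f_{\cB_{\eps_k}}$ to an equivariant map then tends to $0$. So $V$ is nearly admissible.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

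Let $\sigma(\cB)=\max_i\|\ell_i|_W\|$, which measures how strongly the neurons respond to non-invariant features. We show that the error is at least of order $\sigma$, first for the product and then for a general activation. The group acts on bilinear maps by $(g\cdot m)(x,y)=g\,m(g^{-1}x,g^{-1}y)$.

\begin{lemma}\label{lem:trace}
Let $G$ be connected. There is $C_V$ such that every basis satisfies
\[
\sigma(\cB)\le C_V\max_{g\in G}\|m_\cB-g\cdot m_\cB\| .
\]
\end{lemma}
\begin{proof}
Write $m=m_\cB=\bar m+\tilde m$, where $\bar m$ is the Haar average of $g\cdot m$. Then $\|\tilde m\|\le\max_g\|m-g\cdot m\|$. Let $D$ belong to the Lie algebra of the image of $G$ in the orthogonal group. It acts on bilinear maps by $(D\cdot m)_x=[D,m_x]-m_{Dx}$, and $D\cdot\bar m=0$. For an orthonormal basis $(x_q)$ of $V$, define
\[
\Omega(m',m'')=\sum_q\tr\big(m'_{x_q}\,m''_{Dx_q}\big).
\]
This bilinear form does not depend on the orthonormal basis. It is invariant under $e^{tD}$, which is orthogonal and commutes with $D$. Hence $\Omega(D\cdot m,\bar m)=-\Omega(m,D\cdot\bar m)=0$, and therefore
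\[
\Omega(D\cdot m,\,m)=\Omega(D\cdot\tilde m,\,\tilde m).
\]
On the other hand, the operators $m_x$ commute, so $\tr([D,m_x]\,m_y)=0$ for all $x,y$. This gives
\[
\Omega(D\cdot m,\,m)=-\sum_q\tr\big(m_{Dx_q}^2\big)=-\sum_i\|\ell_i\circ D\|^2 .
\]
Thus $\sum_i\|\ell_i\circ D\|^2\le C_D\|\tilde m\|^2$. Let $D$ run through a basis of the Lie algebra. Since $G$ is connected, the common kernel of these skew-symmetric maps is $V^G$. Their images therefore span $W$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:sens}
Under the hypotheses of Theorem~\ref{th:rate}, there are $R,c>0$ such that $\eta_R(\cB_k)\ge c\,\sigma(\cB_k)$ for all large $k$.
\end{lemma}
\begin{proof}
Put $\sigma_k=\sigma(\cB_k)$, which is positive and bounded. If the claim fails, a diagonal argument gives a subsequence on which $\eta_R(\cB_k)=o(\sigma_k)$ for every $R$. Normalize it, which changes $\sigma_k$ by bounded factors, and assume $\ell_i^k\to\lambda_i$. Let $A$ be the limit algebra.

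The representation $V$ is not admissible, because $G$ is connected and acts non-trivially. So Lemma~\ref{lem:nec} applies, and $f$ is not a broken line. By connectedness $G$ fixes every $e_j$, so it acts by automorphisms of $A$ and preserves every $N_j$. Each $\lambda_i$ is multiplicative with $\lambda_i(u)=1$. It is thus one of the functionals $a_j$, and it is invariant.

Choose $g_k$ maximizing $\|m_k-g_k\cdot m_k\|$, and let $\cB'_k=g_k\cB_k$. The products, units and functionals of $\cB_k'$ have the same limits as those of $\cB_k$. Fix $x$ and put
\[
\Lambda_kH=H_{\cB_k}(x)-H_{\cB'_k}(x).
\]
This has the form required in Lemma~\ref{lem:boot}, with $2n$ nodes converging to the numbers $\lambda_i(x)$. Now controlled means $o(\sigma_k)$. Clearly $\Lambda_k\id=0$.

To check hypothesis 2, take a multiplicative mollification $h$ with $h''(\alpha)\ne0$. Let $H\in\cS$ with all $H(\lambda_i(x))\neq0$. Put $z_k=H_{\cB_k}(x)$ and $z'_k=H_{\cB'_k}(x)$. Both converge to the invertible element $H_A(x)$, and $z_k-z_k'=o(\sigma_k)$. We have
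\[
\Lambda_k(h\circ H)=\big(h_{\cB_k}(z_k)-h_{\cB_k}(z'_k)\big)+\big(h_{\cB_k}(z'_k)-h_{\cB'_k}(z'_k)\big).
\]
The derivative of $h_{\cB_k}$ at $z$ is $m_k(h'_{\cB_k}(z),\cdot)$. By Lemma~\ref{lem:conv}, it is uniformly bounded on the segments $[z_k,z_k']$ for large $k$. So the first bracket is $o(\sigma_k)$. Next, $f_{\cB'_k}=g_k\circ f_{\cB_k}\circ g_k^{-1}$. By \eqref{eq:mult}, the second bracket has norm at most $\eta_R(\cB_k)=o(\sigma_k)$ for a suitable fixed $R$. Hence $h\circ H\in\cS$.

Apply Lemma~\ref{lem:boot} first with $x=u$, where all nodes tend to $1$. It gives $\Lambda_k1=u_k-g_ku_k=o(\sigma_k)$. This vector does not depend on $x$, so $1\in\cS$ for every $x$, and the lemma applies to every $x$. Taking $H(\xi)=\xi^2$ and polarizing gives $\|m_k-g_k\cdot m_k\|=o(\sigma_k)$. This contradicts Lemma~\ref{lem:trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Put $\kappa_k=\kappa(\cB_k)$ and $\sigma_k=\sigma(\cB_k)$. By (T1), every unit vector $w\in W$ satisfies
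\begin{equation}\label{eq:power}
\Big\|\sum_i\ell_i^k(w)^s\,b_i^k\Big\|\le nC\,\sigma_k^{\,s}\,\kappa_k .
\end{equation}
For $s=1$ the left side equals $1$. Together with Lemma~\ref{lem:sens}, this proves part 1.

For part 2 it suffices to show that $\liminf\sigma_k^s\kappa_k>0$. Otherwise, pass to a subsequence on which this quantity tends to $0$, and normalize it. By the proof of Theorem~\ref{th:limits}(1), the limit map is $f_A$, where $A$ is the limit algebra. By \eqref{eq:power}, $w^s=0$ in $A$ for all $w\in W$. So $W\subseteq N$, and by polarization any product of $s$ elements of $W$ vanishes. Then \eqref{eq:calculus} shows that $w\mapsto f_A(x+w)$ is a polynomial of degree less than $s$ for every $x$, a contradiction.

For sharpness, suppose first that $V^G\ne0$ and $f'$ is locally Lipschitz. Then $V$ is gated and $\omega_2(t,R)=O(t^2)$. The bases in the proof of Theorem~\ref{th:main} have $\kappa$ of order $1/\eps$, and $\eta_R=O(\eps)$ by \eqref{eq:chord}. For the second rate, apply Proposition~\ref{prop:constr} with $X$ a non-zero representation without invariant vectors and $V_j$ the homogeneous polynomials of degree $j$. Then $V_1\subseteq W$, and $w^s\ne0$ for $0\neq w\in V_1$. If $f^{(s)}\not\equiv0$, the limit $f_A$ has degree at least $s$ in $W$ by \eqref{eq:jet}, and $\eta_R=O(\eps)=O(\kappa^{-1/s})$.
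\end{proof}

\end{document}
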